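# The exact price of distributed identification of large-scale multi-input-single-output FIR systems with independent white inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-input-single-output finite impulse response system is identified by $m$ modules. Each module measures one input, emits one real number per sample, and receives only the common prediction error. The smallest accumulated excess prediction error in this architecture is determined in the limit $m\to\infty$. The assumptions are bounded module orders, i.i.d. sub-Gaussian inputs, white Gaussian noise, an isotropic Gaussian prior, and a record length proportional to the number of parameters. The lower bound covers all measurable schemes, including those that have unlimited memory and use their predictions to signal to each other. It is attained by a least-mean-squares (LMS) recursion with an explicit gain. The optimum lies strictly between one and two times the central optimum, and the factor two is sharp. The same value is minimax over a ball of systems. For isotropic random-walk parameters in steady state, constant-gain LMS is an asymptotically optimal distributed tracker.

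## 1. Introduction

Prediction-error identification of a dynamic network reduces to multi-input-single-output (MISO) problems (Van den Hof et al., 2013). For finite impulse response (FIR) models, Steentjes, Lazar and Van den Hof (2018) split each such problem over local modules. Every module sends a scalar prediction to a summation point and receives the total prediction error. Their modules run recursive least squares with a block-diagonal covariance, a structure also found in the decoupled Kalman filter (Puskorius and Feldkamp, 1991). In their simulation, the errors decay more slowly than those of the central estimator.

Is this loss caused by the algorithm or by the architecture? The modules form a team with a nonclassical information pattern, in which nonlinear signalling can beat every linear strategy (Witsenhausen, 1968; Grover and Sahai, 2010). A module could encode its input in its prediction, or the modules could jointly re-evaluate stored data. A lower bound has to account for all such possibilities.

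The closest optimality results fall into two groups. The first restricts the form of the algorithm. Kinouchi and Caticha (1992) and Opper (1998) derive on-line rules of a prescribed form. Manoel et al. (2017) find the optimal procedure among those that pass only posterior marginals between mini-batches. For constant parameters, the learning curve below is the small-batch limit of their recursion, so the curve itself is not new. Celentano et al. (2020) treat first-order methods with Lipschitz updates and a fixed number of iterations. The second group restricts the memory and obtains order-of-magnitude bounds (Sharan et al., 2019).

Neither group covers modules that store everything and signal. The $H^\infty$ optimality of LMS (Hassibi et al., 1996) holds against central estimators too, so it does not measure the cost of distribution. The same information pattern appears in models of synaptic learning, where approximate Bayesian rules have been derived (Aitchison et al., 2014).

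In this work, we solve the team problem in the large-scale limit, for i.i.d. inputs, bounded orders and isotropic parameters. Signalling does not lower the optimal cost. The main tool is a lower bound on the information that the prediction error carries about the modules jointly, but about none of them individually.

## 2. Preliminaries and problem formulation

The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Logarithms are natural, and limits are taken as $m\to\infty$. The letter $c$ denotes positive constants that depend only on the fixed data in Assumption 2.1.

### 2.1 Concepts from information theory

We write $h$, $\mathrm I$ and $D$ for differential entropy, mutual information and relative entropy (Cover and Thomas, 2006). The *total correlation* of a law $\nu$ with marginals $\nu_i$ is $\mathrm{TC}(\nu):=D(\nu\|\otimes_i\nu_i)$. For a product law $\mu$,

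$$D(\nu\|\mu)=\mathrm{TC}(\nu)+\sum_iD(\nu_i\|\mu_i).\tag{1}$$

For arbitrary laws $\nu,\mu$ and bounded $f$,

$$\mathrm E_\nu f\le D(\nu\|\mu)+\log\mathrm E_\mu e^f.\tag{2}$$

The *cross-entropy bound* states that $h(X|Y)\le-\mathrm E\log g(X|Y)$ for every conditional density $g$. If $W\sim\mathcal N(0,aI_d)$ is independent of $(X,Y)$, the entropy power inequality gives

$$e^{2h(X+W|Y)/d}\ge e^{2h(X|Y)/d}+2\pi ea.\tag{3}$$

For independent real $X_i$ with independent copies $X_i'$, Esseen (1968) showed that

$$\sup_a\mathrm P\Big(a\le\sum_iX_i\le a+1\Big)\le c\Big(\sum_i\mathrm E\min\{(X_i-X_i')^2,1\}\Big)^{-1/2}.\tag{4}$$

### 2.2 Prediction error set-up

Let $\varphi_i(t):=\operatorname{col}(u_i(t),\dots,u_i(t-n_i+1))$, $n:=\sum_{i=1}^mn_i$ and $N:=\lceil\tau n\rceil$. Symbols without the index $i$ denote stacked vectors. For $1\le t\le N$, consider

$$y(t)=\sum_{i=1}^m\varphi_i^\top(t)\theta_i(t)+v(t),\qquad\theta(t)=\theta(t-1)+w(t).\tag{5}$$

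**Assumption 2.1.**

1. The orders satisfy $1\le n_i\le L$.
2. The $u_i(t)$ are i.i.d. over $i$ and $t$, with mean zero, variance one and $\mathrm Ee^{c_0u_i(t)^2}\le2$ for some $c_0>0$.
3. The sequences $v(t)\sim\mathcal N(0,\sigma^2)$ and $w(t)\sim\mathcal N(0,\kappa n^{-2}I)$ are i.i.d., and $u,v,w,\theta(0)$ are independent.
4. The input law, $L$, the positive numbers $\sigma,\tau,p_0$, and $\kappa\in[0,p_0^2/(\sigma^2+p_0)]$ are known and do not depend on $m$.

This assumption is in force throughout. The case $\kappa=0$ is time-invariant identification, and $\kappa>0$ is tracking.

**Definition 2.2.** A prior for $\theta(0)$ is *admissible* if its density is at most $n^2$ times that of $\mathcal N(0,p_0I/n)$.

Gaussian tail bounds carry over to admissible priors. Hence $\mathrm E|\|\theta(0)\|^2-p_0|\to0$, and each moment of $\|\theta(t)\|$ is bounded. The density bound also gives $h(\theta(0))\ge\frac n2\log(2\pi ep_0/n)-o(n)$. By (1), the total correlation of $\theta_1(0),\dots,\theta_m(0)$ is at most $2\log n$.

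### 2.3 Problem formulation

**Definition 2.3.** A *distributed scheme* consists of measurable maps

$$\hat y_i(t)=f_{i,t}(u_i^t,\varepsilon^{t-1},\omega)\in\mathbb R,\qquad\hat\theta_i=g_i(u_i^N,\varepsilon^N,\omega)\in\mathbb R^{n_i},$$

where

$$\varepsilon(t):=y(t)-\sum_{i=1}^m\hat y_i(t).$$

Here $u_i^t=(u_i(2-L),\dots,u_i(t))$ and $\varepsilon^t=(\varepsilon(1),\dots,\varepsilon(t))$. The shared random seed $\omega$ is independent of $(u,v,w,\theta(0))$.

No linearity, continuity, amplitude bound or memory bound is imposed. For a weight $\lambda\ge0$, the cost of a scheme is

$$J:=\frac1n\sum_{t=1}^Nr_t+\lambda\,\mathrm E\|\hat\theta-\theta(N)\|^2,\qquad r_t:=\mathrm E\varepsilon^2(t)-\sigma^2.\tag{6}$$

The problem is to minimize $J$ over all distributed schemes.

**Remark 2.4.** The first term in (6) is what makes the architecture restrictive. With inputs $\pm1$, the modules could send $\hat y_i(t)=A2^iu_i(t)$. For large $A$, every module can then decode all inputs and $y(t)$ from $\varepsilon(t)$ with high probability, and run the central estimator. The question is whether any amount of such signalling is worth its cost.

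## 3. Distributed estimation algorithm

Let $p$ solve

$$\dot p=\kappa-\frac{p^2}{\sigma^2+p},\qquad p(0)=p_0.\tag{7}$$

By the bound on $\kappa$, the function $p$ is positive and nonincreasing. For $\kappa=0$, integration gives

$$\tau=\sigma^2\Big(\frac1{p(\tau)}-\frac1{p_0}\Big)+\log\frac{p_0}{p(\tau)},\qquad\int_0^\tau p=\sigma^2\log\frac{p_0}{p(\tau)}+p_0-p(\tau).\tag{8}$$

Put $\alpha_t:=1/(\sigma^2+p(t/n))$ and $\hat\theta_i(0):=0$. Module $i$ sends $\hat y_i(t)=\varphi_i^\top(t)\hat\theta_i(t-1)$ and updates

$$\hat\theta_i(t)=\hat\theta_i(t-1)+\alpha_t\Sigma_i(t-1)\varphi_i(t)\varepsilon(t).\tag{9}$$

Its final estimate is $\hat\theta_i(N)$. We consider two gain matrices:

$$\Sigma_i(t)=\tfrac1np(t/n)I,\tag{10}$$

$$\Sigma_i^{-1}(t)=\Sigma_i^{-1}(t-1)+\alpha_t\varphi_i(t)\varphi_i^\top(t),\qquad\Sigma_i(0)=\tfrac{p_0}nI.\tag{11}$$

The choice (10) gives LMS. The choice (11) is the recursion of Steentjes et al. (2018), with a deterministic step size and with their free parameter set to $\gamma_i^2=\sigma^2+p(t/n)$.

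**Proposition 3.1.** *Let $\theta(0)$ have an admissible prior, or be deterministic with $\|\theta(0)\|^2\le p_0$. The scheme (9), (10) satisfies*

$$r_t\le p(t/n)+o(1),\qquad\mathrm E\|\hat\theta(t)-\theta(t)\|^2\le p(t/n)+o(1),$$

*uniformly in $t\le N$ and in these initial conditions. If $\kappa=0$, the same holds for (9), (11), with expectations conditioned on an input event whose probability tends to one.*

*Proof.* See Appendix A. ∎

## 4. Optimality analysis

### 4.1 Central recursive least squares

A central predictor of $y(t)$ may use all inputs up to time $t$ and all earlier outputs. Define $p_c(s)\in(0,p_0]$ by

$$s=\sigma^2\Big(\frac1{p_c(s)}-\frac1{p_0}\Big)+1-\frac{p_c(s)}{p_0}.\tag{12}$$

The following benchmark follows from known random matrix results.

**Proposition 4.1.** *Let $\kappa=0$ and $\theta(0)\sim\mathcal N(0,p_0I/n)$. The minimum of $\frac1n\sum_tr_t$ over central predictors converges to*

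$$R_c:=\int_0^\tau p_c=\sigma^2\log\frac{p_0}{p_c(\tau)}+\frac{p_0^2-p_c^2(\tau)}{2p_0}.$$

*Proof.* See Appendix B. ∎

### 4.2 Arbitrary distributed schemes

The main result shows that no distributed scheme improves on Proposition 3.1 in the cost (6).

**Theorem 4.2.** *Let Assumption 2.1 hold, and let $0\le\lambda\le\frac12(1+\sigma^2/p(\tau))$. For every sequence of admissible priors and distributed schemes,*

$$\liminf_{m\to\infty}J\ \ge\ J^\star:=\int_0^\tau p(s)\,ds+\lambda p(\tau).$$

*The scheme (9), (10) satisfies $J\to J^\star$.*

#### Block decomposition

Put $\bar p:=p_0+\kappa\tau+1$ and

$$\chi(x):=\log\Big(1+\frac x{\sigma^2}\Big)-\frac x{\sigma^2+x},\qquad x\ge0.$$

Since $x\chi'(x)=x^2/(\sigma^2+x)^2$, the function $\chi$ is increasing, Lipschitz, and convex in $\log x$. It acts on matrices through their eigenvalues.

Fix $0<\eta<\min\{1,\sigma^2/2\}$ and an integer $B\ge2L$ with

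$$\frac{2L}B\Big(1+\log\frac{\bar p}\eta\Big)\le\eta.\tag{13}$$

Block $b$ consists of the times $(b-1)B+1,\dots,bB$. Let $U_i\in\mathbb R^B$ contain the inputs of module $i$ in this block, and let $z\in\mathbb R^B$ contain the prediction errors. Let $\mathcal H_b$ consist of $\omega$, the whole parameter path, and all inputs and errors before the block. Then $U=(U_1,\dots,U_m)$ is independent of $\mathcal H_b$ and has a product law $\mu$.

Freeze $(\mathcal H_b,z)$. The messages of module $i$ in the block become a function $f_i(U_i)\in\mathbb R^B$, and the noise-free errors become

$$x(U)=a_0+\sum_i\big(T_iU_i-f_i(U_i)\big).\tag{14}$$

Here $a_0$ accounts for earlier inputs, and $T_i$ is the lower triangular convolution matrix of subsystem $i$. For a constant impulse response $\xi$, we denote this matrix by $T(\xi)$. Define

$$W_s:=\exp\Big(-\frac1{2\sigma^2}\sum_{k\le s}(z_k-x_k)^2\Big),\qquad d\pi_s:=\frac{W_s\,d\mu}{\mathrm E_\mu W_s}.\tag{15}$$

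The function $x_s$ involves $z$ only through $z_1,\dots,z_{s-1}$. By Bayes' rule, $\pi_s$ is therefore the law of $U$ given $(\mathcal H_b,z_1,\dots,z_s)$. The density of $z$ given $\mathcal H_b$ is $(2\pi\sigma^2)^{-B/2}\mathrm E_\mu W_B$.

The first lemma shows that the local model errors force both a prediction error and a total correlation, whatever else is sent.

**Lemma 4.3.** *Suppose that $\sum_tr_t\le cn$. There is a finite set $\mathcal C$ of matrices $\succeq\eta I$, independent of $m$, with the following property. For all large $m$, each complete block has an event $G_b$, a random matrix $\hat C_b\in\mathcal C$ and random matrices $F_i$ such that:*

*(i) $G_b$ and $\hat C_b$ are determined by $\omega$ and the parameters, inputs and errors up to time $bB$. The matrix $F_i$ is determined by $(u_i^{bB},\varepsilon^{bB},\omega)$.*

*(ii) The average of $\beta_b:=1-\mathrm P(G_b)$ over the blocks is at most $\eta^2$.*

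*(iii) On $G_b$, we have $\sum_i\Delta_i\Delta_i^\top\preceq\hat C_b$, where $\Delta_i:=T(\theta_i(bB))-F_i$.*

*(iv) Put $q_b:=(\det\hat C_b)^{1/B}$ on $G_b$, $q_b:=1$ elsewhere, and $\bar q_b:=\exp\mathrm E\log q_b$. Then*

$$\frac1B\sum_{t\in\text{block }b}r_t\ge\bar q_b-c(\eta+\beta_b).\tag{16}$$

*If $\nu$ is the law of $U$ given $(\mathcal H_b,z)$ and any further random variable, then*

$$\frac2B\,\mathrm E\big[\mathrm{TC}(\nu)+\eta D(\nu\|\mu)\big]\ge\chi(\bar q_b)-c(\eta+\beta_b).\tag{17}$$

*Proof.* See Appendix C. ∎

The further variable in (17) may contain all later prediction errors. This is how signalling about past data is covered.

The *label* of block $b$ is $\hat C_b$ on $G_b$, and a fixed extra symbol elsewhere. The second lemma relates $\bar q_b$ to the uncertainty of the modules about their own parameters. We abbreviate $u_i^N$ to $u_i$.

**Lemma 4.4.** *In the setting of Lemma 4.3, let $Z$ determine $\omega$, $\varepsilon^{bB}$ and the label of block $b$. Put*

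$$\Pi:=\frac n{2\pi e}\exp\Big(\frac2n\sum_ih(\theta_i(bB)\,|\,u_i,Z)\Big).$$

*Then $\bar q_b\ge\min\{\Pi,\bar p\}-c(\eta+\sqrt{\beta_b})$.*

*Proof.* See Appendix D. ∎

#### Proof of Theorem 4.2

By Proposition 3.1, only the lower bound remains. We may assume that $J\le J^\star+1$, so Lemma 4.3 applies. All estimates below hold for large $m$, with $\eta$ and $B$ fixed.

*Step 1: an augmented record.* Let $e_b:=c(\eta+\sqrt{\beta_b})$ dominate the error terms in both lemmas. By (ii) and Cauchy–Schwarz, $B\sum_be_b\le c\eta n$.

Group the complete blocks into epochs of $k:=\lceil\sqrt n\rceil$ consecutive blocks, the last epoch possibly shorter. In each epoch, select a block that minimizes the deterministic number $\bar q_b+e_b$. Let $Z_t$ consist of $\omega$, $\varepsilon^t$ and the labels of the selected blocks that end by time $t$. The labels are used only in the analysis, and their total entropy is $o(n)$.

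Let $\Theta_i$ be the path of $\theta_i$, let $S_i:=(\Theta_i,u_i)$, and let $S:=(S_i)_i$. Given $(S,\omega,\varepsilon^{s-1})$, the error $\varepsilon(s)$ is Gaussian with variance $\sigma^2$. Its unconditional second moment is $\sigma^2+r_s$. Hence

$$2\,\mathrm I(S;Z_t)\le\sum_{s\le t}\log(1+r_s/\sigma^2)+o(n)\le cn.\tag{18}$$

*Step 2: the information available to individual modules.* Let $S^b$ consist of all parameter paths and all inputs up to time $bB$, and let $S_i^b$ be the part belonging to module $i$. Fix $t$. Let $\nu_b$ be the law of the block inputs $U^{(b)}$ given $(S^{b-1},Z_t)$. Unrestricted sums over $b$ include a final incomplete block, if there is one.

Since $U^{(b)}$ is independent of $S^{b-1}$, the chain rule and (1) give

$$\begin{aligned}\sum_i\mathrm I(S_i;Z_t)&\le\sum_i\mathrm I(S_i^0;Z_t)+\sum_b\sum_i\mathrm I(U_i^{(b)};S^{b-1},Z_t)\\&\le\mathrm I(S^0;Z_t)+2\log n+\sum_b\mathrm E\big[D(\nu_b\|\mu)-\mathrm{TC}(\nu_b)\big].\end{aligned}$$

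The term $2\log n$ bounds the total correlation of the $S_i^0$. The chain rule also gives $\mathrm I(S;Z_t)=\mathrm I(S^0;Z_t)+\sum_b\mathrm ED(\nu_b\|\mu)$. Consequently,

$$\sum_i\mathrm I(S_i;Z_t)\le(1+\eta)\mathrm I(S;Z_t)+2\log n-\sum_{bB\le t}\mathrm E\big[\mathrm{TC}(\nu_b)+\eta D(\nu_b\|\mu)\big].$$

For $bB\le t$, the pair $(S^{b-1},Z_t)$ determines $(\mathcal H_b,z)$. Thus (17) and (18) yield

$$2\sum_i\mathrm I(S_i;Z_t)\le\sum_{s\le t}\log(1+r_s/\sigma^2)-B\sum_{bB\le t}\chi(\bar q_b)+c\eta n.\tag{19}$$

*Step 3: local entropy powers.* Define

$$\Pi_t:=\frac n{2\pi e}\exp\Big(\frac2n\sum_ih(\theta_i(t)|u_i,Z_t)\Big),\qquad j_t:=2\sum_i\mathrm I(\Theta_i;Z_t|u_i,Z_{t-1}).$$

Then $j_t\ge0$, and $\sum_{s\le t}j_s$ is at most the left side of (19).

By (i), $w(t)$ is independent of $(\theta(t-1),u,Z_{t-1})$. Apply (3) to each module and take the geometric mean with weights $n_i/n$. The geometric mean is superadditive, so conditioning further on $Z_t$ gives

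$$\Pi_t\ge(\Pi_{t-1}+\kappa/n)e^{-j_t/n}.$$

Define $P_t$ by the same recursion with equality, starting from $P_0:=\Pi_0$. Admissibility gives $P_0\to p_0$. We have

$$1/c\le P_t\le\min\{\Pi_t,\bar p\},\qquad P_t\le P_{t-1}+\kappa/n.$$

The cross-entropy bound, with isotropic Gaussians centered at $\hat\theta_i$, gives

$$\mathrm E\|\hat\theta-\theta(N)\|^2\ge\Pi_N\ge P_N.\tag{20}$$

*Step 4: two integral inequalities.* Let $b^*$ be the selected block in the epoch of $b$. For $t$ in block $b$ with $t+kB\le N$, Lemma 4.4 gives

$$\bar q_b+e_b\ge\bar q_{b^*}+e_{b^*}\ge P_{b^*B}\ge P_{t+kB}-2kB\kappa/n.$$

Insert this in (16) and (19). Shifting time by $kB$ changes any interval sum of $P_t$ or $\chi(P_t)$ by $o(n)$, and so does omitting incomplete blocks.

Put $r(s):=r_{\lceil ns\rceil}$ and $P(s):=P_{\lceil ns\rceil}$. Taking logarithms in the recursion for $P_t$, we obtain, for $0\le s'\le s\le\tau$,

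$$\log\frac{P(s)}{p_0}\ge\int_0^s\Big[\frac\kappa P+\chi(P)-\log\Big(1+\frac r{\sigma^2}\Big)\Big]-c\eta,\tag{21}$$

$$\int_{s'}^s(r-P)\ge-c\eta.\tag{22}$$

A partial time step affects (21) by $O(n^{-1}\log n)$, because $r_t\le cn$.

*Step 5: comparison with (7).* Write

$$V:=\sigma^2+p,\qquad d:=\log\frac Pp,\qquad g:=r-p-pd,\qquad A:=\frac\kappa p+\frac{p\sigma^2}{V^2}.$$

Since $pd\le P-p$, we have $g\ge r-P$. The integrand of (21) is convex in $(\log P,r)$, and it equals $\dot p/p$ at $P=r=p$. Its tangent plane there is $\dot p/p-Ad-g/V$. Hence

$$d(s)+\int_0^s(Ad+g/V)\ge-c\eta.\tag{23}$$

Let $\psi$ solve $-\dot\psi=p-A\psi$ backward from $\psi(\tau)=\lambda p(\tau)\le V(\tau)/2$. Then $\psi\ge0$. Two comparisons bound it from above.

- The function $p/A=(\kappa/p^2+\sigma^2/V^2)^{-1}$ is nonincreasing, and it is at least $V/2$ because $\kappa\le p^2/V$. It is therefore a supersolution of the backward equation. So $\psi\le p/A$, that is, $\dot\psi\le0$.
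- We have $-\dot V=p^2/V-\kappa\ge p^2/V-\kappa V/p=p-AV$. So $\psi\le V$.

Integrate (23) against the nonnegative measure with density $-\dot\psi$ and a point mass $\psi(\tau)$ at $\tau$. This gives

$$\int_0^\tau pd+\int_0^\tau\frac\psi Vg+\lambda p(\tau)d(\tau)\ge-c\eta.\tag{24}$$

The function $\phi:=1-\psi/V$ is nonnegative and continuously differentiable. Apply (22) to each component of $\{\phi>a\}$ and integrate over $a>0$. The number of components integrates to at most $\phi(0)+\int_0^\tau|\dot\phi|$, so $\int_0^\tau\phi g\ge-c\eta$. Adding this to (24) and using $pd\le P-p$ at $s=\tau$, we find

$$\int_0^\tau(r-p)+\lambda\big(P_N-p(\tau)\big)\ge-c\eta.$$

By (20), $J\ge J^\star-c\eta$ for large $m$. Since $c$ does not depend on $\eta$, the theorem follows. ∎

**Remark 4.5.** The information rate in (21) splits as

$$\log\Big(1+\frac r{\sigma^2}\Big)-\chi(P)=\frac P{\sigma^2+P}+\log\frac{\sigma^2+r}{\sigma^2+P}.$$

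The first term is the rate achieved by LMS. The second bounds what signalling with the extra power $r-P$ can add. Step 5 shows that this addition never repays its cost.

### 4.3 The price of distribution

**Corollary 4.6 (price).** *Let $\kappa=\lambda=0$ and $\theta(0)\sim\mathcal N(0,p_0I/n)$. Then*

$$R_c<J^\star<2R_c.$$

*The ratio $J^\star/R_c$ tends to $2$ if first $\sigma\to0$ and then $\tau\to\infty$. For every fixed $\sigma$, we have $J^\star-R_c\to p_0/2$ as $\tau\to\infty$.*

*Proof.* Since $1-x<-\log x$ on $(0,1)$, equations (8) and (12) give $p_c(s)<p(s)$ for $s>0$. Hence

$$R_c<J^\star<\sigma^2\log\frac{p_0}{p_c(\tau)}+p_0-p_c(\tau)<2R_c.$$

For $\tau>1$ and $\sigma\to0$, we have $R_c\to p_0/2$ and $J^\star\to p_0(1-e^{-\tau})$. For fixed $\sigma$, both $p(\tau)$ and $p_c(\tau)$ are asymptotic to $\sigma^2/\tau$, which gives the last claim. ∎

The bound also holds for most individual systems, in the sense of Rissanen (1986). Let $J(\theta)$ be the cost when $\theta(0)=\theta$.

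**Corollary 4.7 (individual systems).** *Let $\kappa=0$, and let $\lambda$ be as in Theorem 4.2. Then*

$$\inf_{\text{schemes}}\ \sup_{\|\theta\|^2\le p_0}J(\theta)\to J^\star.$$

*For any sequence of schemes and any $\delta>0$, the systems with $J(\theta)\le J^\star-\delta$ occupy less than a fraction $1/n$ of the volume of this ball, for all large $m$.*

*Proof.* By Stirling's formula, the uniform density on the ball is at most $c\sqrt n$ times the density of $\mathcal N(0,p_0I/n)$. For large $m$, the uniform law on a subset of relative volume at least $1/n$ is therefore admissible. Theorem 4.2 gives the second claim, and with it the minimax lower bound. Proposition 3.1 gives the upper bound. ∎

**Corollary 4.8 (tracking).** *Let $\kappa>0$ and $p_0=\frac12(\kappa+\sqrt{\kappa^2+4\kappa\sigma^2})$, and let the prior be admissible. The infimum of $\frac1N\sum_tr_t$ over distributed schemes converges to $p_0$. This limit is attained by LMS with the constant gain $p_0/(n(\sigma^2+p_0))$.*

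*Proof.* Equation (7) has the constant solution $p\equiv p_0$. Apply Theorem 4.2 with $\lambda=0$. ∎

## 5. Numerical example

Take $p_0=100$ and $\sigma=0.1$, close to the parameter energy and noise level in Steentjes et al. (2018). The table evaluates the limit formulas at the time when each estimator reaches a given squared parameter error. It is not a simulation.

| Squared error | $N/n$, central | $N/n$, scheme (9) | $\frac1n\sum r_t$, central | $\frac1n\sum r_t$, scheme (9) |
|---|---|---|---|---|
| $1$ | 1.00 | 4.62 | 50.04 | 99.05 |
| $10^{-2}$ | 2.00 | 10.21 | 50.09 | 100.08 |
| $10^{-4}$ | 101.0 | 113.8 | 50.14 | 100.14 |

By Theorem 4.2, no distributed scheme improves the last column at the corresponding record lengths.

## 6. Conclusions

For many modules of bounded order, with i.i.d. inputs and isotropic parameters, we have determined the optimal cost of identification from a shared prediction error. A local LMS recursion attains it. For constant parameters, the accumulated excess error is up to twice the central one, and this loss is caused by the architecture.

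The result does not cover correlated inputs, a fixed number of modules, or weights $\lambda$ beyond the range in Theorem 4.2.

## Appendix A. Proof of Proposition 3.1

Put $\delta:=n^{-1/4}$. Let $\Omega_t$ be the event that, for all $i$ and all times $s,s'\le t$ with $|s-s'|<L$,

$$\|\varphi_i(s)\|\le n^{1/8},\qquad\Big|\frac{\varphi^\top(s)\varphi(s')}n-1_{s=s'}\Big|\le\delta,\qquad\Big\|\frac1n\sum_{k\le s}\alpha_k\big(\varphi_i(k)\varphi_i^\top(k)-I\big)\Big\|\le\delta.$$

Apply the sub-Gaussian tail bound and Bernstein's inequality, splitting the last sum by residues modulo $L$. It follows that $1-\mathrm P(\Omega_N)$ decays faster than every power of $n$.

Let $\Sigma:=\operatorname{diag}(\Sigma_i)$, $K_t:=n\alpha_t\Sigma(t-1)$ and $g_t:=\alpha_tp(t/n)$. For $\kappa=0$, the derivative of $1/p$ is $1/(\sigma^2+p)$. Thus, for both gains, on $\Omega_t$,

$$\|K_t-g_tI\|\le c\delta,\qquad\|K_t-K_{t-1}\|\le cn^{-3/4}.$$

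The error $e_t:=\theta(t)-\hat\theta(t)$ obeys

$$e_t=\big(I-\tfrac1nK_t\varphi(t)\varphi^\top(t)\big)(e_{t-1}+w(t))-\tfrac1nK_t\varphi(t)v(t).\tag{25}$$

*Crude moments.* For (10), the matrix in (25) has norm at most $\max\{1,\|\varphi(t)\|^2/n-1\}$. Each fixed moment of this bound is exponentially close to one. By Hölder's inequality over the $L$ residue classes, products of these bounds have bounded moments. Hence $\mathrm E\|e_t\|^4\le n^c$.

For (11), we have $\alpha_t\varphi^\top(t)\Sigma(t-1)\varphi(t)\le2$ on $\Omega_t$. The matrix in (25) is then nonexpansive in the norm defined by $\Sigma^{-1}(t-1)$. Moreover,

$$\Sigma^{-1}(t)\preceq\Big(1+\frac cn\max_i\|\varphi_i(t)\|^2\Big)\Sigma^{-1}(t-1).$$

Products of these matrices therefore have norm at most $c\exp(\frac cn\sum_s\max_iu_i^2(s))$. The maxima are independent over $s$. For fixed $a>0$ and large $n$, Jensen's inequality gives $\mathrm E\exp(\frac an\max_iu_i^2(s))\le(2m)^{a/(c_0n)}$. Hence $\mathrm E[\|e_t\|^41_{\Omega_t}]\le n^c$.

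Write $\langle X\rangle:=\mathrm E[X1_{\Omega_N}]$. In the quadratic expressions below that involve only $\hat\theta(t-L)$, Hölder's inequality lets us replace $\Omega_N$ by $\Omega_{t-L}$ with error $O(n^{-2})$.

*Second moments.* Let $\bar e_t:=\theta(t)-\hat\theta(t-L)$, extending all sequences by their initial values. The triple $(\bar e_t,K_{t-L+1},1_{\Omega_{t-L}})$ is independent of $\varphi(t)$. Also,

$$\tilde e_t:=e_{t-1}+w(t)=\bar e_t-\frac1n\sum_sK_s\varphi(s)\varepsilon(s),$$

where $s$ runs over the positive integers in $(t-L,t)$. On $\Omega_N$, with $\varphi=\varphi(t)$,

$$\begin{aligned}\varphi^\top\tilde e_t&=\varphi^\top\bar e_t+O(\delta)\sum_s|\varepsilon(s)|,\\\varphi^\top K_t\tilde e_t&=g_t\varphi^\top\bar e_t+\varphi^\top(K_{t-L+1}-g_tI)\bar e_t+O(\delta)\Big(\|\bar e_t\|+\sum_s|\varepsilon(s)|\Big).\end{aligned}$$

Put $a_t:=\langle\|e_t\|^2\rangle$ and $M_t:=1+\max_{s<t}a_s$. Independence gives $\langle(\varphi^\top\bar e_t)^2\rangle=a_{t-L}+O(1/n)$. It also bounds the mean square of the middle term in the second line by $c\delta^2M_t$. Induction on $t$ gives $\langle\varepsilon^2(t)\rangle\le cM_t$. Therefore

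$$\langle(\varphi^\top\tilde e_t)^2\rangle=a_{t-L}+O(\delta M_t),\qquad\langle\varepsilon(t)\,\varphi^\top K_t\tilde e_t\rangle=g_ta_{t-L}+O(\delta M_t).\tag{26}$$

Expanding $\|e_t\|^2=\|\tilde e_t-K_t\varphi\,\varepsilon(t)/n\|^2$ yields

$$n(a_t-a_{t-1})=\kappa-2g_ta_{t-L}+g_t^2(a_{t-L}+\sigma^2)+O(\delta M_t).$$

By Gronwall's inequality, $M_t\le c$, and then $a_{t-L}=a_{t-1}+O(1/n)$. By (7), $p(t/n)$ satisfies the same recursion. Since $0<g_t<1$, we conclude that

$$a_t\le p(t/n)+(a_0-p_0)^++O(\delta).$$

Together with (26), this proves both bounds conditionally on $\Omega_N$. For (10), the crude moments show that the complement of $\Omega_N$ contributes $o(1)$. ∎

## Appendix B. Proof of Proposition 4.1

The optimal predictor is the conditional mean, which recursive least squares computes. It has $r_t=\mathrm E\,\varphi^\top(t)\Sigma_c(t-1)\varphi(t)$, where

$$\Sigma_c(t):=\big(nI/p_0+\Phi_t^\top\Phi_t/\sigma^2\big)^{-1}$$

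and $\Phi_t$ has rows $\varphi^\top(1),\dots,\varphi^\top(t)$.

The entries of $\Phi_t$ are centered, with unit variance and finite moments of all orders. They split into independent classes of size at most $L$, and no class meets a row or a column twice. For such matrices, when $t/n\to s$, the mean spectral law of $\Phi_t^\top\Phi_t/n$ converges to the same Marchenko–Pastur law $\mathrm{MP}_s$ as for independent entries (Hofmann-Credner and Stolz, 2008). Its standard transforms (Tulino and Verdú, 2004) can be written as

$$\int\frac{d\mathrm{MP}_s(x)}{1/p_0+x/\sigma^2}=p_c(s),\qquad\int\log\Big(1+\frac{p_0x}{\sigma^2}\Big)d\mathrm{MP}_\tau(x)=\int_0^\tau\log\Big(1+\frac{p_c}{\sigma^2}\Big).$$

The matrix $\Sigma_c(t-L)\succeq\Sigma_c(t-1)$ is independent of $\varphi(t)$. Hence $r_t\le\mathrm E\operatorname{tr}\Sigma_c(t-L)=p_c(t/n)+o(1)$, uniformly in $t$ by monotonicity.

Conversely, Jensen's inequality and the matrix determinant lemma give

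$$\frac1n\sum_t\log\Big(1+\frac{r_t}{\sigma^2}\Big)\ge\frac1n\mathrm E\log\det\Big(I+\frac{p_0\Phi_N^\top\Phi_N}{n\sigma^2}\Big)\ge\int_0^\tau\log\Big(1+\frac{p_c}{\sigma^2}\Big)-o(1).$$

The two bounds force $\frac1n\sum_tr_t\to\int_0^\tau p_c$. The closed form follows from (12) by substitution. ∎

## Appendix C. Proof of Lemma 4.3

### C.1 Sums with a Gaussian component

**Lemma C.1.** *Fix $B$ and $\delta,\eta>0$. For each $m$, let $U$ have a product law $\mu$, let $a,z\in\mathbb R^B$, and let*

$$x=a+\sum_iY_i(U_i)+\sum_i\ell_i(U_i)+R(U)\in\mathbb R^B.$$

*Define $W_s$ and $\pi_s$ by (15). Suppose that $\mathrm E_\mu W_B\ge\delta$ and that, under $\mu$,*

$$\|Y_i\|\le\zeta_m\to0,\qquad\sum_i\operatorname{Cov}Y_i\to C,\qquad\zeta_m\sum_i\mu(\ell_i\ne0)\to0,\qquad R\to0\text{ in probability}.$$

*Then*

$$\liminf\frac1B\sum_{s=1}^B\mathrm E_{\pi_{s-1}}x_s^2\ge\det(\sigma^2I+C)^{1/B}-\sigma^2.\tag{27}$$

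*For any random probability laws $\nu$ with mean $\pi_B$,*

$$\liminf\mathrm E\big[\mathrm{TC}(\nu)+\eta D(\nu\|\mu)\big]\ge\tfrac12\operatorname{tr}\chi(C).\tag{28}$$

*Proof.* After changing $a$ and doubling $\zeta_m$, we may assume $\mathrm E_\mu Y_i=0$. Put $Y:=\sum_iY_i$ and $\ell:=a+\sum_i\ell_i$. Let $\gamma\sim\mathcal N(0,C)$ be independent of $U$.

*A replacement principle.* Let $\bar\nu=\otimes_i\nu_i$ be any sequence of product laws with $D(\bar\nu\|\mu)\le\Lambda$, where $\Lambda$ is fixed. We claim that

$$\mathrm E_{\bar\nu}F_m(Y,\ell)-\mathrm E_{\bar\nu}F_m(\gamma+\mathrm E_{\bar\nu}Y,\ell)\to0\tag{29}$$

whenever the $F_m$ are uniformly bounded and uniformly Lipschitz in their first argument.

Let $\xi_i$ be a fixed entry of $Y_iY_i^\top$. Apply (2) to $\pm\zeta_m^{-1}\sum_i\xi_i$, and use $e^t\le1+t+t^2$ for $|t|\le1$. This gives

$$\Big|\sum_i(\mathrm E_{\nu_i}\xi_i-\mathrm E_{\mu_i}\xi_i)\Big|\le\zeta_m\Big(\Lambda+\sum_i\mathrm E_\mu\|Y_i\|^2\Big)\to0.$$

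Pinsker's inequality gives $\sum_i\|\mathrm E_{\nu_i}Y_i\|^2\le2\zeta_m^2\Lambda\to0$. Thus $\operatorname{Cov}_{\bar\nu}Y\to C$. By Lindeberg's theorem, $Y-\mathrm E_{\bar\nu}Y$ converges in law to $\gamma$.

Set $Y_i':=Y_i$ when $\ell_i=0$. Otherwise, draw $Y_i'$ independently from the law of $Y_i$ given $\ell_i=0$ under $\nu_i$, taking $Y_i'=0$ if that event is null. Then $Y':=\sum_iY_i'$ is independent of $\ell$. Applying (2) to the number of nonzero $\ell_i$ gives

$$\mathrm E_{\bar\nu}\|Y-Y'\|\le2\zeta_m\Big(\Lambda+2\sum_i\mu(\ell_i\ne0)\Big)\to0.$$

Hence $Y'-\mathrm E_{\bar\nu}Y$ converges to $\gamma$ in the bounded Lipschitz metric. Conditioning on $\ell$ proves (29).

Take $\bar\nu=\mu$, and recall that $\mathrm E_\mu W_s\ge\delta$. In expectations of such functions $F_m$ under $\pi_s$, we may thus replace $Y$ by $\gamma$ and $x$ by $\gamma+\ell$, with error $o(1)$. After this replacement, and given $\ell$, the weight $W_s$ conditions $\gamma$ on noisy observations of its first $s$ entries.

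*Proof of (27).* Let $d_1,\dots,d_B$ be the pivots in the $LDL^\top$ factorization of $\sigma^2I+C$. After the replacement, under the weight $W_{s-1}$ and given $\ell$, the variable $x_s$ is Gaussian with variance $d_s-\sigma^2$. For $K>0$, the expectation of $\min\{x_s^2,K\}$ is smallest when its mean is zero. Letting $K\to\infty$ gives $\liminf\mathrm E_{\pi_{s-1}}x_s^2\ge d_s-\sigma^2$. Since $\prod_sd_s=\det(\sigma^2I+C)$, the arithmetic-geometric mean inequality gives (27).

*Proof of (28).* Put $A:=C(\sigma^2I+C)^{-1}$, $\Xi:=\det(I+C/\sigma^2)$ and

$$F:=\min\Big\{\frac{\|Y-A(z-\ell)\|^2}{2\sigma^2},\,K\Big\}.$$

Under the weight $W_B$ and given $\ell$, the vector $\gamma$ has mean $A(z-\ell)$ and covariance $\sigma^2A$. Hence $\limsup\mathrm E_{\pi_B}F\le\frac12\operatorname{tr}A$.

Choose $\Lambda:=(2\eta)^{-1}\log\Xi$. If $D(\nu\|\mu)\le\Lambda$, then (1) shows that (29) applies to the product $\bar\nu$ of the marginals of $\nu$. Therefore

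$$\mathrm E_{\bar\nu}e^{-F}\le\sup_{a'}\mathrm Ee^{-\|\gamma-a'\|^2/(2\sigma^2)}+e^{-K}+o(1)=\Xi^{-1/2}+e^{-K}+o(1).$$

The error is uniform over such $\nu$, because (29) holds for every sequence. By (2), $\mathrm{TC}(\nu)+\mathrm E_\nu F\ge-\log\mathrm E_{\bar\nu}e^{-F}$.

If instead $D(\nu\|\mu)>\Lambda$, then $\eta D(\nu\|\mu)>\frac12\log\Xi$. In both cases,

$$\mathrm{TC}(\nu)+\eta D(\nu\|\mu)+\mathrm E_\nu F\ge-\log(\Xi^{-1/2}+e^{-K})-o(1).$$

Average over $\nu$, and let first $m\to\infty$ and then $K\to\infty$. Since $\log\Xi-\operatorname{tr}A=\operatorname{tr}\chi(C)$, we obtain (28). ∎

### C.2 Extracting the Gaussian component from arbitrary messages

*Bounding the truncated variance.* Let $G_b'$ be the event that $\mathrm E_\mu W_B\ge\delta$ and that, for all $t$ in the block,

$$\|\theta(t)\|^2\le\bar p,\qquad\max_i\|\theta_i(t)\|\le n^{-1/4},\qquad\|\theta(t)-\theta(bB)\|\le n^{-1/4}.$$

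The conditions on $\theta$ fail with probability $o(1)$, uniformly in $b$. By the formula for the density of $z$, for any $K>0$,

$$\mathrm P(\mathrm E_\mu W_B<\delta)\le\delta(2\pi\sigma^2)^{-B/2}(2K)^B+\mathrm E\|z\|^2/K^2.$$

The block average of $\mathrm E\|z\|^2$ is at most $cB$. Choose $K$ and then $\delta$, independently of $m$, so that the average failure probability of $G_b'$ is at most $\eta^2/2$ for large $m$.

Let $d_{i,s}$ be the $s$th entry of $f_i(U_i)$ minus its smallest median under $\mu$. Let $X_{i,s}$ be the $s$th entry of $T_iU_i-f_i(U_i)$. On $G_b'$,

$$\delta\le\mathrm E_\mu e^{-(z_s-x_s)^2/(2\sigma^2)}\le c\sup_a\mu(a\le x_s\le a+1).$$

By (4), $\sum_i\mathrm E_\mu\min\{(X_{i,s}-X_{i,s}')^2,1\}\le c\delta^{-2}$. The terms $(T_iU_i)_s$ have total variance at most $\bar p$. The median property gives $\mu(|d_{i,s}|>a)\le2\,\mathrm P(|d_{i,s}-d_{i,s}'|>a)$. It follows that, on $G_b'$,

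$$\sum_{i,s}\mathrm E_\mu\min\{d_{i,s}^2,1\}\le M,\tag{30}$$

with $M$ independent of $m$ and $b$.

*Finding a gap between small and large messages.* Put $k_n:=\lfloor\sqrt{\log\log n}\rfloor$ and $\rho_k:=(\log n)^{-3^k}$ for $0\le k<k_n$. The intervals $(\rho_k^3,\rho_k]$ are disjoint, and $\rho_k^3\ge n^{-1/8}$ for large $n$. Define

$$V_b(\rho):=\sum_{i,s}\mathrm E_\mu\big[d_{i,s}^2\,1_{\{\rho^3<|d_{i,s}|\le\rho\}}\big].$$

By (30), there is a deterministic $\rho\in\{\rho_k\}$ for which the block average of $\mathrm E[V_b(\rho)1_{G_b'}]$ is at most $M/k_n$. Set

$$G_b:=G_b'\cap\{V_b(\rho)\le k_n^{-1/2}\}.$$

Markov's inequality gives (ii).

*The covariance.* Let $\bar f_i$ have entries $d_{i,s}1_{\{|d_{i,s}|\le\rho^3\}}$, and put

$$F_i:=\mathrm E_\mu[\bar f_iU_i^\top],\qquad C_b:=\sum_i\operatorname{Cov}_\mu(T_iU_i-\bar f_i).$$

On $G_b$, we have $\operatorname{tr}C_b\le2B\bar p+2M$. We can therefore choose $\hat C_b$ from a fixed finite set, as a function of $C_b$, so that on $G_b$

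$$C_b+\eta I\preceq\hat C_b\preceq C_b+2\eta I.\tag{31}$$

The function $f_i$ is determined by $\omega$, the earlier inputs of module $i$ and $\varepsilon^{bB}$. No definition involves later parameters. This proves (i).

Since $\operatorname{Cov}U_i=I$ and $\bar f_i-F_iU_i$ is uncorrelated with $U_i$,

$$C_b\succeq\sum_i(T_i-F_i)(T_i-F_i)^\top.$$

On $G_b$, we also have $\sum_i\|T_i-T(\theta_i(bB))\|_F^2\le Bn^{-1/2}$. Together with (31), this proves (iii) for large $m$.

*Applying Lemma C.1.* In (14), take

$$Y_i:=T_iU_i1_{\{\|U_i\|\le n^{1/8}\}}-\bar f_i,\qquad\ell_{i,s}:=-d_{i,s}1_{\{|d_{i,s}|>\rho\}}.$$

On $G_b$, these satisfy

$$\|Y_i\|\le2B\rho^3,\qquad\sum_i\mu(\ell_i\ne0)\le M\rho^{-2},\qquad\sum_i\operatorname{Cov}_\mu Y_i=C_b+o(1).$$

After constants are absorbed in $a$, the remainder $R$ has two parts. The centered intermediate messages have total variance at most $k_n^{-1/2}$. The terms with $\|U_i\|>n^{1/8}$ all vanish with probability tending to one.

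Thus Lemma C.1 applies along every sequence of outcomes in the events $G_b$ for which $C_b$ converges. The matrices $C_b$ are bounded there. By passing to subsequences, the inequalities (27) and (28) hold with $C=C_b$, up to an error $o(1)$ that is uniform over blocks, outcomes in $G_b$ and choices of $\nu$.

By (31) and Minkowski's determinant inequality,

$$\det(\sigma^2I+C_b)^{1/B}-\sigma^2\ge q_b-2\eta.$$

By (31) and the properties of $\chi$,

$$\operatorname{tr}\chi(C_b)\ge\operatorname{tr}\chi(\hat C_b)-cB\eta\ge B\chi(q_b)-cB\eta.$$

For $t=(b-1)B+s$, we have $r_t=\mathrm E[\mathrm E_{\pi_{s-1}}x_s^2]$. Take expectations and discard the nonnegative contributions from outside $G_b$. Jensen's inequality gives $\mathrm Eq_b\ge\bar q_b$ and $\mathrm E\chi(q_b)\ge\chi(\bar q_b)$. This proves (16) and (17). ∎

## Appendix D. Proof of Lemma 4.4

Write $\theta=\theta(bB)$ and $q=q_b$, and note that $q\ge\eta$. On $G_b$, put $Q:=\hat C_b^{-1}$ and define the symmetric matrix $H_i$ by

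$$\xi^\top H_i\xi=\|Q^{1/2}T(\xi)\|_F^2,\qquad\xi\in\mathbb R^{n_i}.$$

Let $\vartheta_i$ minimize $\|Q^{1/2}(T(\xi)-F_i)\|_F$ over $\xi$. Both $H_i$ and $\vartheta_i$ are determined by $(u_i,Z)$. Orthogonal projection and (iii) give

$$\sum_i(\theta_i-\vartheta_i)^\top H_i(\theta_i-\vartheta_i)\le\operatorname{tr}\Big(Q\sum_i\Delta_i\Delta_i^\top\Big)\le B.\tag{32}$$

Let $B_i:=B-n_i+1$, and let $Q_{[k]}$ be the principal submatrix of $Q$ on the indices $k,\dots,k+n_i-1$. The first $B_i$ columns of $T(\xi)$ are complete shifts of $\xi$, so $H_i\succeq\sum_{k=1}^{B_i}Q_{[k]}$.

Windows whose starting indices agree modulo $n_i$ are disjoint. Since $\eta Q\preceq I$, Fischer's determinant inequality shows that the sum of $\log\det(\eta Q_{[k]})$ over each residue class is at least $\log\det(\eta Q)=B\log(\eta/q)$. By concavity of $\log\det$,

$$\log\det\frac{\eta H_i}{B_i}\ge\frac{n_iB}{B_i}\log\frac\eta q.$$

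Since $(n_i-1)/B_i\le2L/B$, this implies

$$-\frac1{n_i}\log\det\frac{H_i}B\le\log q+\frac{2L}B\Big(1+\log\frac q\eta\Big).\tag{33}$$

Apply the cross-entropy bound to $\theta_i$ given $(u_i,Z)$. Use the density $\mathcal N(\vartheta_i,\frac BnH_i^{-1})$ on $G_b$, and $\mathcal N(0,I/n)$ elsewhere. Summing over $i$ and using (32) and (33), we obtain

$$\log\Pi\le\log\bar q_b+\frac{2L}B\Big(1+\log\frac{\bar q_b}\eta\Big)+\mathrm E\big[\|\theta\|^2(1-1_{G_b})\big].$$

The last term is at most $c\sqrt{\beta_b}$. If $\bar q_b\ge\bar p$, there is nothing to prove. Otherwise, (13) gives $\bar q_b\ge\Pi e^{-\eta-c\sqrt{\beta_b}}$, and the lemma follows. ∎
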